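# Recognizing Signed Digraphs That Allow Consensus or Eventual Exponential Positivity Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected signed graph can be weighted so that its Laplacian dynamics reach consensus exactly when its positive edges form a connected spanning subgraph. We study the same question for directed signed graphs, where the sign of every arc is prescribed and all magnitudes are free. We prove that it is complete for the existential theory of the reals (∃ℝ), and in particular NP-hard. So is the question of whether the negated Laplacian can be made eventually exponentially positive. The same construction shows that it is ∃ℝ-complete to recognize the matrix sign patterns that allow eventual positivity, eventual exponential positivity, or Hurwitz stability. It also gives signed digraphs that allow consensus but need doubly exponentially large integer weights to reach it.

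## I. Introduction

Signed graphs were introduced to describe friendship and hostility in a group [1]. They now serve as models of networks in which some links attract and others repel [2], [3]. The linear dynamics of such a network are governed by a signed Laplacian. A basic question is which arrangements of attraction and repulsion are compatible with consensus.

Two cases have simple answers. If all links attract, consensus is equivalent to the existence of a rooted spanning tree [4]. If the weights are signed but symmetric, it is equivalent to the Laplacian being positive semidefinite with corank one. Extending [5], Chen et al. [6] characterized this property through Kron reduction and multiport networks, and proved it equivalent to eventual exponential positivity of the negated Laplacian. Their results imply that suitable symmetric weights exist if and only if the positive subgraph is connected. They proposed directed signed graphs as the next case to study. Conditions on the weights in that case appear in [7], [8], but they do not identify the signed digraphs for which suitable weights exist.

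A parallel question has been studied in combinatorial matrix theory. Berman et al. [9] asked which sign patterns contain an eventually positive matrix, and Archer et al. [10] considered eventual exponential positivity. These works give necessary conditions, sufficient conditions, and classifications in small orders. Both questions are relatives of the older problem of potential stability, which asks which sign patterns contain a Hurwitz matrix [11], [12]. Nested principal minors give a sufficient condition for it [13], and the patterns in which *every* matrix is Hurwitz are fully understood [14].

Known complexity results concern numerical data. Finding a stable matrix in an interval family is NP-hard [15], while eventual nonnegativity of a given matrix can be decided in polynomial time [16]. A signed digraph fixes no magnitude and cannot require two weights to be equal, so a reduction has much less to work with. To our knowledge, no hardness result was known for the sign problems above.

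The contributions of this paper are as follows.

(a) Deciding whether a signed digraph allows consensus is ∃ℝ-complete, and so is deciding whether it allows eventual exponential positivity. Both statements hold for strongly connected digraphs.

(b) Recognizing the sign patterns that allow eventual positivity, eventual exponential positivity, or Hurwitz stability is ∃ℝ-complete.

(c) Some signed digraphs on $n$ nodes allow consensus, but integer weights that achieve it must have $2^{\Omega(n^{1/12})}$ digits.

Section II formulates the problems and Section III collects preliminaries. Section IV states the reduction and shows how stability enforces polynomial inequalities on the weights. Section V adds eventual positivity and completes the proof. Section VI derives (a)–(c), and Section VII concludes.

*Notation:* The all-ones vector is $\mathbf 1$, and $d_v$ is the unit vector of node $v$. Inequalities between vectors are entrywise. A matrix is *positive stable* if all its eigenvalues have positive real parts. The leading coefficient of a polynomial $A$ is $\operatorname{lc}(A)$.

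## II. Problem Setup

### A. Signed digraphs and signed Laplacians

A *signed digraph* $\mathbb G$ has no loops or parallel arcs, and each arc carries a sign. The arc $(u,v)$ means that agent $u$ observes agent $v$. A *weighting* gives each arc a nonzero weight $a_{uv}$ of the prescribed sign, with $a_{uv}=0$ for non-arcs. Its Laplacian is
$$
L_{uv}=-a_{uv}\quad(u\ne v),\qquad L_{uu}=\sum_{v\neq u}a_{uv}.
$$
The system $\dot x=-Lx$ reaches consensus from every initial state if and only if zero is a simple eigenvalue of $L$ and all other eigenvalues have positive real parts. We say that $\mathbb G$ *allows consensus* if some weighting has this property.

A matrix $A$ is *eventually positive* if $A^k$ is entrywise positive for all large $k$. It is *eventually exponentially positive* if $e^{tA}$ is entrywise positive for all large $t$. We say that $\mathbb G$ *allows eventual exponential positivity* if $-L$ has the latter property for some weighting.

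**Example 1.** Take three nodes with $a_{12}=a$, $a_{13}=-b$ and $a_{21}=-c$, where $a,b,c>0$. Then
$$
\det(sI+L)=s\,\big(s^2+(a-b-c)s+bc\big).
$$
Consensus holds when $a>b+c$, although no positive arc touches node 3. The third row of $e^{-tL}$ is always $(0,0,1)$, so $-L$ is not eventually exponentially positive. Thus neither the connectivity criterion nor the equivalence in [6] carries over to digraphs.

### B. Sign patterns

A *sign pattern* is a square array with entries in $\{+,-,0\}$. We identify it with the set of real matrices having those signs. It *allows* a property if one of these matrices has the property. Its *arcs* are its nonzero off-diagonal positions.

The construction below is described by the signs of matrix entries. When a matrix is read as a Laplacian, a positive off-diagonal entry corresponds to a negative, repelling arc.

## III. Preliminaries

### A. Eventual positivity

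**Lemma 1** ([17], [18])**.** *A real matrix $A$ is eventually positive if and only if it has a simple positive eigenvalue that exceeds the modulus of every other eigenvalue and has positive left and right eigenvectors. It is eventually exponentially positive if and only if $A+sI$ is eventually positive for some $s\ge0$.*

Hence $A$ is eventually exponentially positive if and only if it has a simple real eigenvalue that exceeds the real part of every other eigenvalue and has positive left and right eigenvectors. In that case $A+sI$ is eventually positive for all large $s$.

### B. Points and lines

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP; see [19].

Call $\sigma\in\{\pm1\}^{p\times q}$ *realizable* if there are real numbers $\xi_i,\zeta_i,\alpha_j,\beta_j$ such that
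$$
\operatorname{sgn}(\alpha_j\xi_i+\beta_j-\zeta_i)=\sigma_{ij}\qquad\text{for all }i,j. \tag{1}
$$
Thus $\sigma$ records which of $p$ points lie below which of $q$ lines. After translations and a shear, all the numbers in (1) can be assumed positive.

**Lemma 2** (Mnëv [20], Shor [21])**.** *Deciding whether $\sigma$ is realizable is ∃ℝ-hard.*

This is the sign-vector form, also used in [22], of the theorem that stretchability of simple pseudoline arrangements is ∃ℝ-complete [19]–[21]. Given such an arrangement of $q$ pseudolines, take the sign vectors of its $1+q+\binom q2$ cells as the rows of $\sigma$. A stretching realizes $\sigma$. Conversely, $q$ lines cannot have more cells than this. The lines of a realization therefore have exactly these sign vectors and form an isomorphic arrangement.

### C. Three facts about polynomials

For a matrix $W$ of order $m$, write $D(z)=\det(I-zW)$. The first fact adds roots one at a time, as in the argument of Fisher and Fuller [23].

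**Lemma 3.** *Let $W$ be positive stable and let $N\ge1$. There is a real polynomial $\widetilde D(z)=\prod_{i=1}^{m+N}(1-\mu_iz)$, with all $\operatorname{Re}\mu_i>0$, such that*
$$
\widetilde D=D-zR,\qquad R(z)=\sum_{k=m}^{m+N-1}R_kz^k,\qquad (-1)^kR_k>0. \tag{2}
$$
*There is a family of such polynomials along which $\mu_1$ is real and tends to zero, while the other $\mu_i$ tend to limits with positive real parts.*

*Proof.* If $\chi$ is monic and Hurwitz, then so is $s\chi(s)+\varepsilon$ for small $\varepsilon>0$. Its new root is real and asymptotic to $-\varepsilon/\chi(0)$. Apply this $N$ times to $\det(sI+W)$ and call the resulting roots $-\mu_i$. The first $m+1$ coefficients are unchanged and all coefficients are positive, which gives (2). For the last assertion, let the final $\varepsilon$ tend to zero. ∎

**Lemma 4.** *Suppose the arcs of $W$ contain a Hamiltonian cycle, and let $h$ be a node. An arbitrarily small change of the nonzero entries makes $D$ and $\operatorname{adj}(I-zW)_{hh}$ coprime.*

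*Proof.* It suffices that $W$ have no eigenvalue in common with the submatrix obtained by deleting $h$. The resultant of the two characteristic polynomials is a polynomial in the entries. It is not identically zero, because the Hamiltonian cycle alone, with unit entries, gives $s^m-1$ and $s^{m-1}$. ∎

The third fact is the Bézout identity used in pole placement. If $A,B$ are coprime and $\deg G\ge\deg A+\deg B$, then there are polynomials $\phi,\psi$ with
$$
G=\phi B+\psi A,\quad \deg\phi<\deg A,\quad \deg\psi=\deg G-\deg A,\quad \operatorname{lc}(\psi)=\frac{\operatorname{lc}(G)}{\operatorname{lc}(A)}. \tag{3}
$$

### D. Attaching a chain

To *attach a chain* of length $N$ to $W$, add nodes $b_1,\dots,b_N$ and the following entries, where $v$ ranges over the old nodes:

- the entry $1$ at $(b_i,b_{i-1})$ for $2\le i\le N$;
- *exits* $c_v\ge0$ at $(b_1,v)$;
- *taps* $t_{vi}$ at $(v,b_i)$, where $i$ is called the *index* of the tap.

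Call the enlarged matrix $\widetilde W$. Put $t_v(z)=\sum_it_{vi}z^i$, and let $F_v(z)$ be the entries of the row vector $c^\top\operatorname{adj}(I-zW)$. Eliminating the chain by a Schur complement leaves a rank-one perturbation of $I-zW$, so
$$
\det(I-z\widetilde W)=D(z)-z\sum_vF_v(z)\,t_v(z). \tag{4}
$$
The defining identity of the adjugate gives
$$
F_v=c_vD+z\sum_uF_uW_{uv},\qquad \deg F_v\le m-1. \tag{5}
$$

## IV. Stability and Sign Tests

The following theorem is the basis of all our results.

**Theorem 1.** *Given $\sigma\in\{\pm1\}^{p\times q}$, one can construct in polynomial time a strongly connected signed digraph $\mathbb G_\sigma$ with $O((pq)^4)$ nodes for which the following statements are equivalent:*

(a) *$\sigma$ is realizable.*

(b) *$\mathbb G_\sigma$ allows eventual exponential positivity.*

(c) *$\mathbb G_\sigma$ allows consensus.*

(d) *Some Laplacian of $\mathbb G_\sigma$ has no eigenvalue with negative real part.*

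The construction has three parts. A core stores the points and lines in its entries. Three chains make the inequalities (1) necessary for stability. A fourth chain produces positive eigenvectors. We prove the theorem at the end of Section V.

### A. The core

List the following *marked nodes* in the order given:
$$
\iota_1,\iota_2,\iota_3,\iota_4;\qquad P_i\ (i\le p);\qquad U_j,V_j\ (j\le q);\qquad T_{ij}\ (i\le p,\ j\le q).
$$
Let $\nu$ be their number and put $g=6(\nu+1)$. The core has nodes $h_0,\dots,h_g$, and the $l$th marked node is $h_{6l}$. Its sign pattern $\mathcal P_0$ has the following nonzero entries.

| Position | Sign |
|---|---|
| $(h_l,h_{l+1})$ for $0\le l\le g-2$ | $+$ |
| $(h_l,h_0)$ for $0\le l\le g-1$ | $(-1)^l$ |
| $(h_{g-1},h_g)$, $(h_g,h_0)$ | $-$ |
| $(\iota_1,P_i)$, $(\iota_2,P_i)$, $(\iota_3,P_i)$ | $+$ |
| $(\iota_1,U_j)$, $(\iota_2,U_j)$, $(\iota_2,V_j)$, $(\iota_3,V_j)$ | $+$ |
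| $(P_i,T_{ij})$ | $+$ |
| $(U_j,T_{ij})$, $(V_j,T_{ij})$ | $-$ |

The core has odd order and a Hamiltonian cycle. Its only nonzero diagonal entry is at $h_0$. It has the following property, which all later additions will preserve:

> $(\ast)$ For $r\le3$, there is no arc $(\iota_r,T_{ij})$, and every two-arc path from $\iota_r$ to $T_{ij}$ passes through $P_i$, $U_j$ or $V_j$.

We say that a matrix $M$ *passes the tests* if
$$
\operatorname{sgn}\,(M^2)_{\iota_rT_{ij}}=(-1)^{r-1}\sigma_{ij}\qquad(r=1,2,3;\ \text{all }i,j). \tag{6}
$$
By $(\ast)$, these conditions do not involve the diagonal of $M$.

**Lemma 5.** (i) *Suppose $M$ has the off-diagonal signs of an extension of $\mathcal P_0$ satisfying $(\ast)$, and passes the tests. Then $\sigma$ has a realization with*
$$
\alpha_j=M_{\iota_2U_j}/M_{\iota_1U_j},\qquad \beta_j=M_{\iota_2V_j}/M_{\iota_3V_j}.
$$
(ii) *If $\sigma$ is realizable, then $\mathcal P_0$ contains a positive stable matrix that passes the tests.*

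*Proof.* (i) Restricted to the rows $\iota_1,\iota_2,\iota_3$, the columns $P_i$, $U_j$, $V_j$ are positive multiples of vectors $(\xi_i,\zeta_i,1)$, $(1,\alpha_j,0)$, $(0,\beta_j,1)$. The three numbers tested at $T_{ij}$ therefore form a vector
$$
\gamma_0(\xi_i,\zeta_i,1)-\gamma_1(1,\alpha_j,0)-\gamma_2(0,\beta_j,1),\qquad\gamma_0,\gamma_1,\gamma_2>0. \tag{7}
$$
Its signs are $\sigma_{ij}(+,-,+)$, so its inner product with $(\alpha_j,-1,\beta_j)$ has sign $\sigma_{ij}$. That inner product equals $\gamma_0(\alpha_j\xi_i+\beta_j-\zeta_i)$.

(ii) Take a positive realization and use these three vectors as the columns. At $T_{ij}$ choose $\gamma_0=1$, $\gamma_1=\xi_i-\sigma_{ij}\delta$ and $\gamma_2=1-\sigma_{ij}\delta$. For small $\delta>0$, the vector (7) has the required signs. This defines the entries between marked nodes, and the tests remain valid if all of them are multiplied by $\varepsilon>0$.

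For the other entries, take the companion matrix with $1$ at $(h_l,h_{l+1})$ and $(-1)^l\binom{g+1}{l+1}$ at $(h_l,h_0)$. All its eigenvalues equal $1$. Negating the row and column of $h_g$ preserves the spectrum and gives the signs in the table. For small $\varepsilon$, the full matrix is positive stable. ∎

### B. The test chains

For $r=1,2,3$, we obtain $\mathcal P_r$ from $\mathcal P_{r-1}$ as follows. Let $m$ be the order of $\mathcal P_{r-1}$, which is odd, and put $\tau=pq$. Write $h=\iota_r$, and let $u,u^+,h,h^+$ be the consecutive core nodes $h_{6r-2},\dots,h_{6r+1}$.

Attach a chain of length $N=2m\tau$ whose only exit goes to $h$. Enumerate the nodes $T_{ij}$. For the $l$th one, say $T$, put $k=(2l-1)m$, and let $\varsigma$ be the sign that (6) requires at $(h,T)$. The $l$th *block* of taps consists of:

1. a *test tap* $(T,b_{k-2})$ of sign $-\varsigma$;
2. for $k+1\le i\le k+m$, positive taps $(u,b_i)$, $(h,b_i)$ and negative taps $(u^+,b_{i-1})$, $(h^+,b_{i-1})$;
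3. a positive tap $(u^+,b_{k+m})$.

The new order $m(2\tau+1)$ is odd. Replacing the arc $(u^+,h)$ by the path $u^+,b_N,\dots,b_1,h$ extends the Hamiltonian cycle.

**Lemma 6.** *If $\mathcal P_{r-1}$ contains a positive stable matrix that passes the tests, then so does $\mathcal P_r$.*

*Proof.* Let $W$ be such a matrix. By Lemma 4 we may assume that $D$ and $\operatorname{adj}(I-zW)_{hh}$ are coprime. A positive diagonal similarity makes the three entries along $u,u^+,h,h^+$ equal to $1$. Both steps preserve stability and (6).

Take $c=d_h$ and put $A=F_u$, $B=F_h$. Each of $u^+,h,h^+$ has only one incoming arc in $W$, so (5) gives
$$
F_{u^+}=zA,\qquad B=D+z^2A,\qquad F_{h^+}=zB.
$$
Hence $\deg B\le m-2$, $\deg A=m-2$, and $\operatorname{lc}(A)=-\operatorname{lc}(D)=\det W>0$. The polynomials $A$ and $B$ are coprime, since a common factor would divide both $B$ and $D$.

Choose $R$ by Lemma 3. In view of (4), it suffices to make each block contribute $\sum_{i=k}^{k+2m-1}R_iz^i$ to $\sum_vF_vt_v$.

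By $(\ast)$, $F_T=(W^2)_{hT}\,z^2+O(z^3)$. Give the test tap the value $R_k/(W^2)_{hT}$. This has sign $-\varsigma$, because $k$ is odd. What remains to be supplied is $z^{k+1}G$, where $\deg G=2m-2$ and $\operatorname{lc}(G)=R_{k+2m-1}>0$. By (3),
$$
G=\phi B+\psi A,\qquad \deg\phi<m-2,\qquad \deg\psi=m,\qquad \operatorname{lc}(\psi)>0.
$$

The taps $(h,b_i)$ and $(h^+,b_{i-1})$ both contribute multiples of $z^iB$. Their signs are opposite, so together they can contribute any real multiple. In the same way, $(u,b_i)$ and $(u^+,b_{i-1})$ can contribute any real multiple of $z^iA$. These pairs supply every term except $\operatorname{lc}(\psi)z^{k+m+1}A$, which is supplied by the positive tap $(u^+,b_{k+m})$.

The enlarged matrix has eigenvalues $\mu_i$, and its tested quantities are unchanged. ∎

### C. Stability forces the tests

The diagonal of a Laplacian varies with the weights, so the converse must hold for a whole range of diagonals. We obtain it by interpolating the characteristic polynomial at the unstable poles of the chain nodes. Constraints at unstable poles are familiar from strong stabilization [24]. Here the cycle lengths are arranged so that the locations of the poles drop out.

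Let $m_3$ be the order of $\mathcal P_3$.

**Lemma 7.** *Let $\mathcal P$ be obtained from $\mathcal P_3$ by adding arcs between core nodes and attaching one more chain, whose taps all have index at least $m_3-2$. Assume $(\ast)$ holds. Let $M$ have the off-diagonal signs of $\mathcal P$, negative diagonal entries at all chain nodes, and arbitrary diagonal entries in the core. If no eigenvalue of $M$ has negative real part, then $M$ passes the tests.*

*Proof.* Fix a block of the $r$th chain, with $m,k,h,T,\varsigma$ as above, and let $n$ be the order of $M$. Let $Z$ consist of the nodes $b_i$ of this chain with $i>k-m$, together with all nodes of later chains. Exactly $k$ nodes lie outside $Z$.

We claim that every cycle meeting $Z$ has at least $k+1$ nodes, with equality only for the cycles
$$
h\to v\to T\to b_{k-2}\to\cdots\to b_1\to h. \tag{8}
$$
Suppose first that the cycle meets a later chain. It enters the last chain that it meets through a tap, and runs down to the first node of that chain. The index of this tap is at least $m(2\tau+1)-2>k+1$, so the cycle is too long.

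Otherwise, the cycle consists of a path from $h$ through the first $m$ nodes, one tap of some index $i>k-m$, and the path $b_i,\dots,b_1,h$. If the initial path has $e$ arcs, the cycle has $i+e+1$ nodes. Earlier blocks have indices at most $k-m$, so the tap belongs to this block or a later one. Apart from the present test tap, all such taps have either $i\ge k+1$, or $i=k$ and $e\ge1$. They give at least $k+2$ nodes. For the test tap, $i=k-2$ and $e\ge2$ by $(\ast)$. This proves the claim.

Now expand $\chi(s)=\det(sI+M)$ over families $\mathcal C$ of disjoint cycles of length at least two:
$$
\chi(s)=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}(-1)^{|C|-1}M(C)\prod_{v\text{ not covered by }\mathcal C}(s+M_{vv}), \tag{9}
$$
where $M(C)$ is the product of the entries along $C$. Apply the divided difference at the $n-k$ positive points $-M_{vv}$, $v\in Z$, counted with multiplicity.

This functional annihilates all multiples of $\prod_{v\in Z}(s+M_{vv})$, and hence all families that avoid $Z$. It also annihilates polynomials of degree below $n-k-1$, and hence all families covering more than $k+1$ nodes. Only the single cycles (8) remain, each multiplied by a monic polynomial of degree $n-k-1$. The divided difference of $\chi$ is therefore
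$$
(-1)^k\,(M^2)_{hT}\;M_{Tb_{k-2}}\;M_{b_1h}\prod_{i=2}^{k-2}M_{b_ib_{i-1}}. \tag{10}
$$

On the other hand, $\chi$ is monic with all roots in the closed left half plane, so its coefficients are nonnegative. By the mean value theorem, its divided difference equals $\chi^{(n-k-1)}(s_0)/(n-k-1)!$ for some $s_0>0$, and is thus positive. In (10), $k$ is odd, the test tap has sign $-\varsigma$, and the chain entries are positive. It follows that $(M^2)_{hT}$ has sign $\varsigma$. ∎

## V. Signed Laplacians and Eventual Positivity

It remains to turn the stable matrix of Lemma 6 into a Laplacian with a positive left null vector, using only additions permitted by Lemma 7.

Put $S=\{h_0,h_{g-1},\iota_1,\iota_2,\iota_3\}$. First add negative entries at $(v,h_g)$ and $(h_g,v)$ for all $v\in S$; two of these are already present. Call the result $\mathcal P_3^+$. In this pattern every cycle meets $S$, and all arcs at $h_g$ join it to $S$.

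Let $m=m_3$ and $N=2m+1$. Denote the consecutive core nodes $h_{21},\dots,h_{26}$ by
$$
u_0,\ u_1,\ u_2,\ w_0,\ w_1,\ w_2,
$$
so that $w_0=\iota_4$. Each of the last five has only one incoming arc. Define
$$
\theta=\sum_{i=m-2}^{N-2}2^iz^i,\qquad H_0=-z(1-z)\theta,\qquad H_1=(1-z^2)\theta,\qquad H_2=-(1-z)\theta .
$$
The nonzero coefficients of $H_0$, $H_1$, $H_2$ occupy exactly the index ranges $[m-1,N]$, $[m-2,N]$, $[m-2,N-1]$, respectively. Moreover,
$$
H_l(1)=0,\qquad H_0+H_1+H_2=0,\qquad H_0+zH_1+z^2H_2=0. \tag{11}
$$

The final pattern $\mathcal P_\sigma$ is obtained by attaching to $\mathcal P_3^+$ a chain of length $N$ with:

1. exits to all old nodes except $u_1,u_2,w_1,w_2$;
2. a positive tap $(v,b_m)$ from every old node $v$ other than the six nodes $u_l,w_l$;
3. taps $(u_l,b_i)$ and $(w_l,b_i)$ having the sign of the coefficient of $z^i$ in $H_l$;
4. a negative tap $(u_2,b_N)$.

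This pattern satisfies the hypotheses of Lemma 7. It has a Hamiltonian cycle through $u_2,b_N,\dots,b_1,w_0$. Every nonzero entry in the row of a chain node, in any of the four chains, is positive.

**Lemma 8.** *If $\mathcal P_3$ contains a positive stable matrix, then $\mathcal P_\sigma$ contains a matrix $\widetilde W$ for which $1$ is a simple eigenvalue with positive left and right eigenvectors, and every other eigenvalue has real part greater than $1$.*

*Proof.* We choose in turn the spectrum, the eigenvectors on the old nodes, and the taps. We then correct the left eigenvector and the signs of the taps.

*Step 1: The spectrum.* Adding small entries gives a positive stable $W\in\mathcal P_3^+$. By Lemma 4 we may assume that $D$ and $\operatorname{adj}(I-zW)_{w_0w_0}$ are coprime.

Apply Lemma 3, write $\lambda=\mu_1$, and divide $W$ and all the $\mu_i$ by $\lambda$. We keep the same symbols for the rescaled objects. Then (2) still holds and $\widetilde D(1)=0$. For small $\lambda$, all other $\mu_i$ and all eigenvalues of $W$ have real parts greater than $1$. The number
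$$
\Gamma=-\frac{\widetilde D'(1)}{D(1)}=\frac{\prod_{i\ge2}(1-\mu_i)}{\det(I-W)}
$$
is asymptotic to a positive constant times $(-1/\lambda)^{N-1}$ as $\lambda\to0$. Since $N$ is odd, we can fix $\lambda$ so that $\Gamma>m$. Finally, use a positive diagonal similarity to make the five entries along $u_0,\dots,w_2$ equal to $1$.

*Step 2: Two positive vectors.* We construct $x>0$ with $Wx\le x/2$. Set $x_v=1$ on $S$. The nodes outside $S\cup\{h_g\}$ induce an acyclic digraph and have no arc to $h_g$. In reverse topological order, give them values large enough for their own inequalities. Then take $x_{h_g}$ large. The negative entries $(v,h_g)$ give the inequalities on $S$, and the row of $h_g$ has no positive entry. Thus
$$
f:=(I-W)x\ge x/2>0.
$$

Apply the same procedure to the columns, except that each of $u_1,u_2,w_1,w_2$ receives the value of its predecessor. This gives $y>0$ for which
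$$
c^\top:=y^\top(I-W)
$$
vanishes at those four nodes and is positive elsewhere. We use $c$ as the exit vector.

Put $A=F_{u_0}$ and $B=F_{w_0}$. By (5),
$$
F_{u_l}=z^lA,\qquad F_{w_l}=z^lB,\qquad B=c_{w_0}D+z^3A. \tag{12}
$$
Hence $\deg B\le m-3=\deg A$ and $\operatorname{lc}(A)>0$.

The resultant of $A$ and $B$, both taken with formal degree $m-3$, is a polynomial in the nonzero coordinates of $c$. By Step 1 it does not vanish at $c=d_{w_0}$. A small change of those coordinates therefore makes $A$ and $B$ coprime while keeping $y^\top=c^\top(I-W)^{-1}$ positive. The vector $y$ remains constant on each of the triples $u_0,u_1,u_2$ and $w_0,w_1,w_2$.

Rescale $x$, and with it $f$, so that $c^\top x=1$. Then
$$
y^\top f=1,\qquad y^\top x\le2. \tag{13}
$$

*Step 3: The taps.* We seek tap polynomials with
$$
\sum_vF_vt_v=R,\qquad t_v(1)=f_v\quad\text{for all old nodes }v. \tag{14}
$$
Start with $t_v=f_vz^m$. Both $R(1)$ and $\sum_vF_v(1)f_v$ equal $D(1)$, so
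$$
R-z^m\sum_vf_vF_v=z^m(1-z)G,\qquad\deg G=N-2.
$$
Write $G=\phi B+\psi A$ as in (3). Add $z^m(1-z)\phi$ to $t_{w_0}$, and add $z^{m-2}(1-z)\psi$ to $t_{u_2}$. Now (14) holds, and all nonzero taps lie in permitted positions. The tap $(u_2,b_N)$ equals $R_{3m}/\operatorname{lc}(A)$, which is negative because $m$ is odd.

By (4), any taps satisfying (14) give $\widetilde W$ the spectrum chosen in Step 1. Extend $x$ and $y$ to the new chain by
$$
x_{b_i}=1,\qquad y_{b_i}=\sum_{j\ge i}\ \sum_{v\text{ old}}y_vt_{vj}. \tag{15}
$$
The identities $Wx+f=x$ and $c^\top x=1$ show that the extended $x$ is a right eigenvector for the eigenvalue $1$. The extended $y$ satisfies the left eigenvector equations on the chain by (15). It satisfies them on the old nodes because $y_{b_1}=y^\top f=1$ and $y^\top W+c^\top=y^\top$. In matrix products, $x$ and $y$ continue to denote the vectors on the old nodes.

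*Step 4: Positivity on the chain.* No tap has index below $m-2$, so $y_{b_i}=1$ for $i\le m-2$. Let $t(z)$ be the vector of tap polynomials. By (4),
$$
1-\widetilde D(z)/D(z)=z\,c^\top(I-zW)^{-1}t(z).
$$
Differentiating at $z=1$ gives
$$
\Gamma=c^\top(I-W)^{-2}f+y^\top t'(1)=y^\top x+\sum_{i=1}^Ny_{b_i}.
$$
By (13), it follows that
$$
\sum_{i=m-1}^Ny_{b_i}\ \ge\ \Gamma-2-(m-2)\ >\ 0. \tag{16}
$$

Let $\eta_{m-1},\dots,\eta_N$ be real numbers with sum zero. Add $\eta_i$ to the tap $(u_0,b_i)$ and subtract it from the tap $(u_1,b_{i-1})$. By (12), this preserves (14). Since $y_{u_0}=y_{u_1}$, it changes $y_{b_i}$ by $y_{u_0}\eta_i$ for $i\ge m-1$ and leaves the other coordinates unchanged. We can therefore replace every summand in (16) by their average. Both eigenvectors are now positive.

*Step 5: The signs.* Add $KH_l$ to both $t_{u_l}$ and $t_{w_l}$, for $l=0,1,2$. The first and third identities in (11), together with (12), show that (14) is preserved. The second identity shows that (15) is unchanged. For large $K$, all taps of the third kind have their prescribed signs. The taps of the second and fourth kinds are unaffected and already have the right signs. Hence $\widetilde W\in\mathcal P_\sigma$. ∎

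*Proof of Theorem 1.* Let $\mathbb G_\sigma$ have the arcs of $\mathcal P_\sigma$, each with the sign opposite to that of the corresponding entry. The pattern was defined explicitly from $\sigma$ and can be computed in polynomial time. It is Hamiltonian, and its order is $3(g+1)(2pq+1)^3+1=O((pq)^4)$.

Suppose (a) holds. Lemmas 5(ii), 6 and 8 give a matrix $\widetilde W$. Let $X$ be the diagonal matrix of its positive right eigenvector, and put
$$
L=X^{-1}(\widetilde W-I)X.
$$
Then $L\mathbf 1=0$, so $L$ is a Laplacian of $\mathbb G_\sigma$. Its zero eigenvalue is simple and has a positive left eigenvector, and its other eigenvalues have positive real parts. Lemma 1 gives (b).

Suppose (b) holds. The positive left eigenvector of the dominant eigenvalue of $-L$ is not orthogonal to $\mathbf 1$, so that eigenvalue is zero. This gives (c), and (c) clearly implies (d).

Finally, suppose (d) holds. Every arc leaving a chain node is negative, so $L_{vv}<0$ at every chain node. By Lemma 7, $L$ passes the tests, and Lemma 5(i) gives (a). ∎

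## VI. Complexity of Signed Digraphs and Sign Patterns

**Theorem 2.** *Each of the following problems is ∃ℝ-complete:*

(a) *deciding whether a signed digraph allows consensus;*

(b) *deciding whether a signed digraph allows eventual exponential positivity;*

(c) *deciding whether a sign pattern allows eventual positivity;*

(d) *deciding whether a sign pattern allows eventual exponential positivity;*

(e) *deciding whether a sign pattern contains a Hurwitz matrix.*

*Hardness holds for strongly connected digraphs in* (a) *and* (b), *for irreducible patterns with positive diagonal in* (c) *and* (d), *and for irreducible patterns with exactly one nonzero diagonal entry in* (e).

*Proof.* We first show membership. A matrix $M$ is positive stable if and only if $M^\top Q+QM=I$ for some $Q=YY^\top$. It has spectral radius below one if and only if $Q-M^\top QM=I$ for some such $Q$. Both are existential polynomial conditions, and the first covers (e). It also covers (a), since consensus means that $L+\mathbf 1d_1^\top$ is positive stable.

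For (b)–(d), let $A$ be the matrix in question. Quantify a number $\lambda$ and vectors $x,y>0$ with $Ax=\lambda x$, $y^\top A=\lambda y^\top$ and $y^\top x=1$. For (b) and (d), require that $\lambda I-A+xy^\top$ be positive stable. For (c), require that $\lambda>0$ and that $A/\lambda-xy^\top$ have spectral radius below one. These conditions are correct by Lemma 1.

Hardness of (a) and (b) follows from Theorem 1 and Lemma 2.

For (c) and (d), take the pattern with the arc signs of $\mathbb G_\sigma$ and a positive diagonal. If $\sigma$ is realizable, let $L$ be as in Theorem 1(b). For large $s$, the matrix $sI-L$ belongs to the pattern and has both properties. Conversely, let $A$ in the pattern have either property, with dominant eigenvalue $\lambda$ and positive right eigenvector $x$. Put $X=\operatorname{diag}(x)$. Then $X^{-1}(\lambda I-A)X$ is a Laplacian as in Theorem 1(d), so $\sigma$ is realizable.

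For (e), take $-\mathcal P_\sigma$. If $\sigma$ is realizable, then $-\widetilde W$ is Hurwitz. Conversely, if $M\in\mathcal P_\sigma$ is positive stable, then Lemma 7 applies to $M-\varepsilon I$ for small $\varepsilon>0$. Lemma 5(i) then shows that $\sigma$ is realizable. ∎

**Remark 1.** Unless P = NP, none of these five properties has a polynomial-time test. Unless NP = ∃ℝ, none is characterized by the existence of a combinatorial witness of polynomial size that can be checked in polynomial time, such as a suitable spanning subgraph or ordering of the nodes.

The construction also gives a bound that needs no complexity assumption. Consensus is an open and scale-invariant condition on the weights, so a digraph that allows it does so with integer weights.

**Corollary 1.** *There is a constant $\kappa>0$ with the following property. For infinitely many $n$, some signed digraph on $n$ nodes allows consensus, but every integer weighting that achieves consensus has a weight of modulus at least $2^{2^{\kappa n^{1/12}}}$.*

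*Proof.* Goodman, Pollack and Sturmfels [25] constructed sets of $q$ points in general position such that every integer realization of their order type has a coordinate of modulus $2^{2^{\Omega(q)}}$. Regard these points as the pairs $(\alpha_j,\beta_j)$, and let the rows of $\sigma$ be the sign vectors of all cells of the corresponding lines. Then $\mathbb G_\sigma$ allows consensus, $p=O(q^2)$, and $n=O(q^{12})$.

Up to negation, the rows of $\sigma$ list all partitions of the point set by a line. Their number is the largest possible for $q$ points. In any realization of $\sigma$, the points $(\alpha_j,\beta_j)$ therefore have exactly the same partitions, and hence the same order type up to reflection [26].

Suppose integer weights of modulus at most $K$ achieve consensus. By Lemmas 7 and 5(i), there is a realization in which each $\alpha_j$ and $\beta_j$ is a ratio of two weights. Clearing denominators gives integer coordinates of modulus at most $K^{2q}$. Thus $K^{2q}\ge2^{2^{\Omega(q)}}$, which proves the claim. ∎

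## VII. Conclusion

For symmetric weights, a connectivity test decides whether a signed graph allows consensus, and the same test decides whether it allows eventual exponential positivity. For directed graphs we have shown that both problems are ∃ℝ-complete. The same reduction determines the complexity of the three corresponding problems for matrix sign patterns.

Our results concern arbitrary degrees and free magnitudes on all arcs. They do not determine the complexity for bounded-degree digraphs, for weight-balanced Laplacians, or for the variant in which the positive weights are given and only the negative ones may be chosen.
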